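\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{Optimal Recovery of Flow Clusters in Directed Graphs\\ in Nearly-Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The clusters of a directed graph often form a chain, with most edges running from one cluster to the next. Laenen and Sun (NeurIPS 2020) showed that the $k$ clusters maximising the \emph{flow ratio} can be recovered with relative error $O(k^3/\gamma)$, where the gap parameter $\gamma$ of a Hermitian Laplacian is required to be $\Omega(k^3)$. We reduce the error of every cluster to $O(k/\gamma)$, and prove that this bound is optimal. We further show that the average error over the clusters is $O(1/\gamma)$, so a large constant gap suffices to recover most of them. Our algorithm runs in nearly-linear time for every $k$, makes no assumption on the volumes of the clusters, and extends to clusters arranged in a cycle. It rests on a structure theorem showing that the spectral gap at one root of unity controls the Hermitian Laplacians at all of its powers. A second algorithm, based on minimum-cost flow, achieves the explicit error $16k/\gamma$ once $\gamma\geq128k$, and also has a guarantee in terms of conductance.
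\end{abstract}

\section{Introduction}\label{sec:intro}

Graph clustering usually looks for sets of vertices that are densely connected inside and loosely connected to the outside. In a directed graph (digraph), a group of vertices can instead be recognised by where its edges come from and where they go. In a supply network, for example, producers sell to processors and processors sell to retailers, while there may be almost no trade within any of these groups. Here one wants to find both the groups and their order.

Laenen and Sun~\cite{LS20} formalised this task through the flow ratio of a partition $S_0,\ldots,S_{k-1}$,
\[
\Phi_G(S_0,\ldots,S_{k-1})\triangleq\sum_{j=1}^{k-1}\frac{w(S_j,S_{j-1})}{\vol(S_j)+\vol(S_{j-1})}.
\]
Its maximum $\theta_k(G)$ is at most $k/4$, and they measure how pronounced the clusters are by
\[
\gamma_k(G)\triangleq\frac{\lambda_2}{1-(4/k)\cdot\theta_k(G)},
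\]
where $\lambda_2$ is the second smallest eigenvalue of a normalised Hermitian Laplacian of $G$. Their algorithm applies an $\mathsf{APT}$-approximate $k$-means algorithm to the bottom eigenvector. Their main result \cite[Theorem~4.4]{LS20} states that the output $\{A_j\}$ and an optimal partition $\{S_j\}$ satisfy
\begin{equation}\label{eq:LS}
\vol(A_j\triangle S_j)\leq\varepsilon\,\vol(S_j),\qquad\text{provided that}\quad\varepsilon=\frac{48k^3(1+\mathsf{APT})}{\gamma_k(G)-1}\leq\frac12 .
\end{equation}
The running time is nearly linear when $k$ is poly-logarithmic in the number of vertices.

\paragraph{Our contribution.}
We determine the correct dependence on $k$ in \eqref{eq:LS}. Our main result (Theorem~\ref{thm:main}) is an algorithm that runs in nearly-linear time for every $k$, and whose output satisfies, after renumbering,
\begin{equation}\label{eq:intro}
\frac1k\sum_{j=0}^{k-1}\min\left\{1,\frac{\vol(A_j\triangle S_j)}{\vol(S_j)}\right\}=O\left(\frac1{\gamma_k(G)}\right).
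\end{equation}
Thus a large constant gap is enough to recover most clusters. Once $\gamma_k(G)$ exceeds a constant multiple of $k$, every cluster is recovered with relative error $O(k/\gamma_k(G))$, and the clusters are returned in the correct order. No algorithm can improve this bound by more than a constant factor, because two optimal partitions of the same digraph can differ by that much (Theorem~\ref{thm:lower}).

The constant in \eqref{eq:intro} is large. We therefore give a second algorithm, which solves one minimum-cost flow problem and has relative error at most $16k/\gamma_k(G)$ whenever $\gamma_k(G)\geq128k$ (Theorem~\ref{thm:flow}). On every instance covered by \eqref{eq:LS}, this is smaller by a factor of at least $6k^2$.

We also observe that the parameter $\gamma_k(G)$ is restrictive. It is at most $83$ for every digraph and every odd $k$ (Proposition~\ref{prop:odd}), so \eqref{eq:LS} never applies to an odd number of clusters. For this reason we analyse both algorithms more generally. If the edges that do not follow the chain have total weight $\beta$, then both algorithms misclassify a volume of $O(\beta/\lambda_2)$, with no dependence on $k$. For the first algorithm this also holds for clusters arranged in a cycle. For the second one, $\lambda_2$ can be replaced by the conductance of the graph.

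At the technical level, a factor of $k^2$ in \eqref{eq:LS} arises because a single eigenvector separates consecutive clusters by an angle of only $\Theta(1/k)$. We use the Laplacians associated with many powers of the root of unity, since a random power separates any two clusters by a constant angle on average. The difficulty is that a gap is known for only one of these matrices. We replace the bottom eigenvectors of the others by solutions of regularised linear systems, and show that the error does not grow as we pass from one power to another.

\paragraph{Related work.}
For undirected graphs, Peng, Sun and Zanetti~\cite{PSZ17} analysed spectral clustering under a gap of order $k^3$, and Macgregor and Sun~\cite{MS22} showed that a constant gap suffices for clusters of almost equal volume. Our bound \eqref{eq:intro} is a counterpart of the latter result for the flow ratio. Hermitian matrices were used to cluster directed stochastic block models in~\cite{CLSZ20}, and Cheeger-type inequalities for cyclic structures are proved in~\cite{LLPP15,LSZ19,VZ26}.

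The closest successor of~\cite{LS20} is the work of Tyler and Zanetti~\cite{TZ25}. They question the normalisation in the flow ratio, replace it by a cyclic expansion, and prove a structure theorem for the bottom eigenvector that is exact on perfectly clustered digraphs. Our use of $\beta$ follows their point of view. Turning an estimate for this one eigenvector directly into a misclassification bound still costs a factor of order $k^2$. The same factor appears in the spectral algorithm of Li, Sun and Zanetti~\cite{LSZ19} for Max-2-Lin on expanders. Guarantees independent of the number of labels are known for Unique Games on expanders~\cite{AKK08,MM10}, and these are the nearest precedent for our $O(\beta/\lambda_2)$ bound. They use semidefinite programming, count satisfied constraints, and assume a gap for the underlying undirected graph.

Several of our tools come from elsewhere. Gao and Zhao~\cite{GZ19} combine several frequencies for phase synchronisation under random noise. Normalising the entries of an eigenvector is analysed in~\cite{BSS13}. Our decoding step combines the random shifts of Goldreich and Levin~\cite{GL89} with Kitaev's phase estimation~\cite{Kit95}. Objectives like the one in our second algorithm are known from ranking~\cite{GSL11,ODO13}; our contribution there is the recovery guarantee.

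\section{Preliminaries}\label{sec:prelim}

Let $G=(V,E,w)$ be a digraph with $n$ vertices and $m$ edges, without loops or isolated vertices. We write $u\leadsto v$ for an edge from $u$ to $v$. The weights are positive integers. Running times count arithmetic operations and are stated for weights polynomial in $n$, and $\widetilde O(\cdot)$ hides a fixed power of $\log n$. The degree $d_u$ is the total weight of the edges entering or leaving $u$. We set $\vol(S)\triangleq\sum_{u\in S}d_u$, and $w(S,T)$ is the weight of the edges from $S$ to $T$. A \emph{$k$-way partition}, where $2\leq k\leq n$, has $k$ non-empty parts, and it is \emph{optimal} if it maximises $\Phi_G$. The partition returned by an algorithm may have empty parts.

All norms and distances on $\C^V$ refer to the inner product $\langle x,y\rangle\triangleq\sum_ud_u\overline{x(u)}y(u)$. For $p\in\C$ we write $\sgn p\triangleq p/|p|$, with $\sgn0\triangleq1$. Products, absolute values and $\sgn$ act on vectors entrywise.

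Fix an integer $2\leq q\leq7n$, and let $\omega\triangleq\mathrm{e}^{2\pi\ii/q}$. Whenever we discuss the flow ratio we take $q=\lceil2\pi k\rceil$, as in~\cite{LS20}. Let $M$ be the adjacency matrix and $D$ the degree matrix. The Hermitian Laplacian at \emph{frequency} $a\in\Z_q$ is $L_a\triangleq D-\omega^aM-\omega^{-a}M^{\intercal}$, and its quadratic form is
\[
\En_a(x)\triangleq x^*L_ax=\sum_{u\leadsto v}w(u,v)\,|x(u)-\omega^ax(v)|^2 .
\]
The matrix $\mathcal{L}_G\triangleq D^{-1/2}L_1D^{-1/2}$ has eigenvalues $0\leq\lambda_1\leq\cdots\leq\lambda_n\leq2$. In every bound that divides by $\lambda_2$ or $\gamma_k(G)$ we assume $\lambda_2>0$. Let $f$ be a unit vector such that $D^{1/2}f$ is a bottom eigenvector of $\mathcal{L}_G$. Then
\begin{equation}\label{eq:gap}
\En_1(x)\geq\lambda_2\cdot\dist(x,\C f)^2\qquad\text{for all }x\in\C^V .
\end{equation}
Suppose that every vertex $u$ is joined to a fixed vertex $r$ by a path, ignoring directions, whose reciprocal weights sum to at most $R(u)$. If $x(r)=0$, then $|x(u)|^2\leq R(u)\En_1(x)$ by the Cauchy--Schwarz inequality. The Courant--Fischer theorem therefore gives
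\begin{equation}\label{eq:paths}
\lambda_2\geq\Big(\sum_ud_uR(u)\Big)^{-1}.
\end{equation}

We use the following solver.

\begin{lemma}[\cite{KLP16}]\label{lem:solver}
Let $K\in\C^{n\times n}$ be Hermitian, positive definite and diagonally dominant, with $O(m)$ non-zero entries. Given $b$ and $\varepsilon\in(0,1/2]$, one can compute in time $\widetilde O(m\log(1/\varepsilon))$ a vector $x$ such that, with high probability, $\|x-K^{-1}b\|_K\leq\varepsilon\|K^{-1}b\|_K$. Here $\|y\|_K^2=y^*Ky$.
\end{lemma}

\section{Encoding the flow-structure at every frequency}\label{sec:structure}

We describe clusters by a \emph{labelling} $\ell:V\to\Z_q$. An edge $u\leadsto v$ is \emph{forward} if $\ell(u)-\ell(v)=1$, and \emph{stray} otherwise. The total weight of the stray edges is denoted by $\beta$. A \emph{profile} is a vector $s:V\to\mathbb{R}_{>0}$ with $\|s\|=1$. It specifies the importance of each vertex through the probability measure $\nu(X)\triangleq\sum_{u\in X}d_us(u)^2$. We define
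\[
\cost(\ell,s)\triangleq\sum_{u\leadsto v\text{ forward}}w(u,v)\big(s(u)-s(v)\big)^2+\sum_{u\leadsto v\text{ stray}}w(u,v)\big(s(u)+s(v)\big)^2,
\]
and we set $\chi_a(u)\triangleq\omega^{a\ell(u)}$ and $\psi_a\triangleq s\chi_a$. Comparing edge by edge, we have
\begin{equation}\label{eq:planted}
\|\psi_a\|=1\quad\text{and}\quad\En_a(\psi_a)\leq\cost(\ell,s)\qquad\text{for every }a\in\Z_q .
\end{equation}
For the constant profile, $\cost(\ell,s)=4\beta/\vol(V)$.

For a $k$-way partition $\{S_j\}$ we write $V_j\triangleq\vol(S_j)$, with extreme values $V_{\min}$ and $V_{\max}$, and
\[
\delta\triangleq1-\frac4k\cdot\Phi_G(S_0,\ldots,S_{k-1}).
\]
If the partition is optimal, then $\gamma_k(G)=\lambda_2/\delta$. The labelling and the profile of the partition are $\ell(u)=j$ and $s(u)=(kV_j)^{-1/2}$ for $u\in S_j$. With this choice $\nu(S_j)=1/k$, and $D^{1/2}\psi_1$ is the indicator vector studied in~\cite{LS20}. Our first lemma, together with \eqref{eq:planted}, shows that the flow ratio controls all frequencies at once.

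\begin{lemma}\label{lem:cost}
Every $k$-way partition satisfies $\cost(\ell,s)\leq2\delta$ and $2\beta\leq k\delta\cdot V_{\max}$.
\end{lemma}

Secondly, a gap of order $k$ forces the clusters to have comparable volumes.

\begin{lemma}\label{lem:balance}
Suppose that a $k$-way partition satisfies $\lambda_2\geq128k\delta$, and let $\rho\triangleq\sqrt{2k\delta/\lambda_2}$. Then $V_{\min}\geq(1-4\rho)^2V_{\max}\geq V_{\max}/4$.
\end{lemma}

Our structure theorem concerns a vector that has low energy at frequency $a$ and is roughly aligned with $\psi_a$. It states that the phases of such a vector are very close to $\chi_a$. Only the gap at frequency $1$ appears in the bound.

\begin{theorem}\label{thm:structure}
Let $\ell$ be a labelling, $s$ a profile, and $B\geq\cost(\ell,s)$. Assume that $\eta\triangleq B/\lambda_2\leq1/1600$. Let $a\in\Z_q$ and $x\in\C^V$ satisfy $\En_a(x)\leq3B$ and $\|x-c\psi_a\|\leq1/2$ for some $|c|=1$. Then there is $c'\in\C$ with $|c'|=1$ such that
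\[
\big\|s\cdot(\sgn x-c'\chi_a)\big\|\leq20\sqrt\eta .
\]
\end{theorem}

We close this section with the observation that motivates working with general profiles. It applies even when no edge is stray, whereas \eqref{eq:LS} needs $\gamma_k(G)>192k^3$.

\begin{proposition}\label{prop:odd}
It holds for every digraph $G$ and every odd $k\geq3$ that $\gamma_k(G)\leq83$.
\end{proposition}

\section{Algorithm}\label{sec:algorithm}

We describe the two algorithms in Section~\ref{sec:description}, and state their guarantees and the matching lower bound in Section~\ref{sec:analysis}.

\subsection{Algorithm Description}\label{sec:description}

\paragraph{Main algorithm.}
Our algorithm \texttt{MultiHerm} computes estimates $z_a$ of the vectors $\chi_a$, and reads the labels from them. Squaring an estimate of $\chi_a$ gives a somewhat worse estimate of $\chi_{2a}$, and Theorem~\ref{thm:structure} lets us restore the accuracy by smoothing. Let $\xi\triangleq c_0(n\cdot\vol(V))^{-2}$ for a sufficiently small absolute constant $c_0>0$, and let $T=\Theta(\log n)$ be odd and sufficiently large.

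\begin{enumerate}
\item \emph{Bottom eigenvector.} Compute a unit vector $F$ with $\En_1(F)\leq2\lambda_1+\xi$. Set $g\triangleq|F|$ and $\mu(X)\triangleq\sum_{u\in X}d_ug(u)^2$.

\item \emph{Other frequencies.} Set $z_0\triangleq\one$ and $z_1\triangleq\sgn F$. For $2\leq a<q$, the vector $z_a$ is defined recursively, and is computed only when it is needed. Let
\[
y_a\triangleq g\cdot z_{\lfloor a/2\rfloor}^2\cdot z_{a\bmod2}.
\]
For every power of two $\tau\in[\xi,1]$, compute a vector $x_\tau$ that minimises
\[
Q_\tau(x)\triangleq\En_a(x)+\tau\|x-y_a\|^2
\]
up to an additive error of $\xi$. Among the $x_\tau$ with $\|x_\tau-y_a\|\leq1/4$, let $x$ be one with the smallest value of $\En_a$; if there is none, let $x=y_a$. Set $z_a\triangleq\sgn x$.

\item \emph{Decoding.} Draw $a_1,\ldots,a_T$ uniformly from $\Z_q$ and $T$ reference vertices from $\mu$, all independently. Let $I\triangleq\lceil\log_2q\rceil$. For a reference vertex $r$, a vertex $u$ and $0\leq i\leq I$, take the medians of the real parts and of the imaginary parts of
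\begin{equation}\label{eq:samples}
z_{a_t+2^i}(u)\cdot\overline{z_{a_t}(u)}\cdot\overline{z_{a_t+2^i}(r)}\cdot z_{a_t}(r),\qquad1\leq t\leq T,
\end{equation}
where subscripts are taken modulo $q$. Let $2\pi\vartheta_i$, with $\vartheta_i\in\mathbb{R}/\Z$, be the argument of the resulting complex number. Set $\vartheta'_I\triangleq\vartheta_I$. For $i=I-1,\ldots,0$, let $\vartheta'_i$ be the solution of $2\vartheta'_i=\vartheta'_{i+1}$ in $\mathbb{R}/\Z$ that is nearest to $\vartheta_i$. Round $q\vartheta'_0$ to the nearest element $\ell_r(u)$ of $\Z_q$.

\item \emph{Selection.} Let $\Delta(\ell',\ell'')\triangleq\min_{h\in\Z_q}\mu(\{u:\ell'(u)\neq\ell''(u)+h\})$. Among the $T$ labellings $\ell_r$, let $\widehat\ell$ be one whose median $\Delta$-distance to all $T$ labellings is smallest.

\item \emph{Forming the clusters.} Choose $h'\in\Z_q$ such that the sets $A'_i\triangleq\widehat\ell^{-1}(h'+i)$, $0\leq i<k$, have the largest total $\mu$-measure. Let $g_i$ be a $\mu$-weighted median of $g$ on $A'_i$. Return $A_i\triangleq\{u\in A'_i:g(u)\geq g_i/4\}$ for $1\leq i<k$, and put all remaining vertices in $A_0$.
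\end{enumerate}

The threshold in Step~5 protects a small cluster from misclassified vertices that have small $\mu$-measure but large volume.

\paragraph{An algorithm based on minimum-cost flow.}
Our second algorithm \texttt{FlowRank} computes an integer vector $x\in\Z^V$ that minimises
\[
H(x)\triangleq\sum_{u\leadsto v}w(u,v)\,|x(u)-x(v)-1|.
\]
It then chooses $h'\in\Z$ to maximise $\vol(\{u:h'\leq x(u)<h'+k\})$, and returns the sets $A_j\triangleq\{u:x(u)\equiv h'+j\pmod k\}$.

\subsection{Analysis}\label{sec:analysis}

\paragraph{Analysis of the main algorithm.}
For the next two statements, fix any labelling $\ell$, any profile $s$ and any $B\geq\max\{\cost(\ell,s),\xi\}$, and let $\eta\triangleq B/\lambda_2$. None of these is known to the algorithm. We first show that all frequencies are estimated equally well.

\begin{lemma}\label{lem:phases}
Assume that $\eta\leq10^{-8}$, and that the computations in Steps~1 and~2 achieve their stated accuracy. Then $\|g-s\|\leq4\sqrt\eta$. Moreover, for every $a\in\Z_q$ there is $c_a$ with $|c_a|=1$ and $\|s\cdot(z_a-c_a\chi_a)\|\leq20\sqrt\eta$.
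\end{lemma}

Step~3 decodes a vertex correctly unless the vertex, or the reference, is badly estimated at a constant fraction of all frequencies. This is why $q$ does not appear in the next bound.

\begin{theorem}\label{thm:labels}
Steps~1--4 can be implemented in $\widetilde O(m)$ time. With high probability, $\|g-s\|^2=O(\eta)$ and there is $h\in\Z_q$ such that $\nu(\{u:\widehat\ell(u)\neq\ell(u)+h\})=O(\eta)$. The implied constants are absolute.
\end{theorem}

Applying this to the profile of an optimal partition gives our main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $G$ be a digraph, $2\leq k\leq n$, and $S_0,\ldots,S_{k-1}$ an optimal partition. Then \texttt{MultiHerm} runs in $\widetilde O(m)$ time and, with high probability, there is a permutation $\sigma$ such that
\[
\sum_{j=0}^{k-1}\min\left\{1,\frac{\vol(A_{\sigma(j)}\triangle S_j)}{\vol(S_j)}\right\}\leq\frac{Ck}{\gamma_k(G)} .
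\]
If $\gamma_k(G)>Ck$, then $\sigma$ is the identity and $\vol(A_j\triangle S_j)\leq(Ck/\gamma_k(G))\cdot\vol(S_j)$ for every $j$.
\end{theorem}

With the constant profile, Theorem~\ref{thm:labels} gives a guarantee that is meaningful for both parities of $k$. Taking $q=\lceil2\pi k\rceil$ below covers chains of $k$ clusters, and taking $q=k$ covers cycles as well.

\begin{corollary}\label{cor:cycle}
Let $\ell:V\to\Z_q$ be a labelling whose stray edges have total weight $\beta$. With high probability, there is $h\in\Z_q$ such that $\vol(\{u:\widehat\ell(u)\neq\ell(u)+h\})=O(\beta/\lambda_2)$.
\end{corollary}

\paragraph{Analysis of the flow-based algorithm.}
Fix any $k$-way partition. An edge \emph{crosses} $U\subseteq V$ if exactly one of its endpoints lies in $U$. We call $U$ \emph{contested} if stray edges carry at least half of the weight crossing $U$. Let $\kappa$ be the largest volume of a contested set $U$ with $\vol(U)\leq\vol(V)/2$. The conductance $\phi$ is the minimum ratio between the weight crossing $U$ and $\vol(U)$, over non-empty sets with $\vol(U)\leq\vol(V)/2$. We show that the mistakes of \texttt{FlowRank} lie in two contested sets.

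\begin{theorem}\label{thm:flow}
\texttt{FlowRank} can be implemented in $m^{1+o(1)}$ time, with high probability, and the following statements hold.
\begin{enumerate}
\item For every $k$-way partition, after a cyclic renumbering of the output, the misclassified vertices have volume at most
\[
2\kappa\leq\min\{4\beta/\phi,\ 8\beta/\lambda_2\}.
\]
No renumbering is needed if $4\kappa<V_{\min}$.
\item If the partition is optimal and $\gamma_k(G)\geq128k$, then it holds for every $j$ that
\[
\vol(A_j\triangle S_j)\leq\frac{16k}{\gamma_k(G)}\cdot\vol(S_j).
\]
\end{enumerate}
\end{theorem}

The conductance bound is useful for long chains. If $k$ clusters of equal size are joined by all possible forward edges, then $\phi=\Theta(1/k)$ while $\lambda_2=\Theta(1/k^2)$.

\paragraph{Optimality.}
Finally, we show that the error $O(k/\gamma_k(G))$ for every cluster cannot be improved, regardless of running time. By Proposition~\ref{prop:odd}, large gaps occur only for even $k$.

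\begin{theorem}\label{thm:lower}
There is an absolute constant $C'$ such that, for every even $k\geq4$ and every integer $\Gamma\geq C'k$, some digraph $G$ with $\gamma_k(G)\geq\Gamma$ has the following property. For every partition $A_0,\ldots,A_{k-1}$, there is an optimal partition $S_0,\ldots,S_{k-1}$ with
\[
\min_\sigma\max_j\frac{\vol(A_{\sigma(j)}\triangle S_j)}{\vol(S_j)}\geq\frac{k}{150\,\Gamma}\geq\frac{k}{150\,\gamma_k(G)} .
\]
\end{theorem}

In particular, a gap of order $k$ is necessary for recovering every cluster up to a small constant error. We remark that our results are theoretical: we have not optimised the constants of \texttt{MultiHerm} or run experiments, and we make no new claim about the $k$-means algorithm of~\cite{LS20}.

\appendix

\section{Omitted details from Section~\ref{sec:structure}}

\begin{proof}[Proof of Lemma~\ref{lem:cost}]
Let $w_j\triangleq w(S_j,S_{j-1})$ for $1\leq j<k$, and $w_0=w_k=0$. Since $q>k$, the forward edges are exactly the edges counted by the $w_j$. Let $b_j$ be the contribution of the stray edges to $V_j$. Then $V_j=w_j+w_{j+1}+b_j$ and $\sum_jb_j=2\beta$. Dividing the first identity by $V_j$ and summing over $j$ gives
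\[
k=\sum_{j=0}^{k-1}\frac{b_j}{V_j}+\sum_{j=1}^{k-1}w_j\left(\frac1{V_j}+\frac1{V_{j-1}}\right).
\]
Subtracting $4\Phi_G$ from both sides, we obtain
\begin{equation}\label{eq:identity}
k\delta=\sum_{j=0}^{k-1}\frac{b_j}{V_j}+\sum_{j=1}^{k-1}\frac{w_j\,(V_j-V_{j-1})^2}{V_jV_{j-1}(V_j+V_{j-1})}.
\end{equation}
In particular, $k\delta\geq2\beta/V_{\max}$. Next, we have
\[
\left(V_j^{-1/2}-V_{j-1}^{-1/2}\right)^2=\frac{(V_j-V_{j-1})^2}{V_jV_{j-1}\big(\sqrt{V_j}+\sqrt{V_{j-1}}\big)^2}\leq\frac{(V_j-V_{j-1})^2}{V_jV_{j-1}(V_j+V_{j-1})},
\]
so the forward edges contribute at most the second sum in \eqref{eq:identity} to $k\cdot\cost(\ell,s)$. Since $(s(u)+s(v))^2\leq2s(u)^2+2s(v)^2$, the stray edges contribute at most twice the first sum. Hence $\cost(\ell,s)\leq2\delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:balance}]
Notice that $\rho\leq1/8$. Let $x\triangleq\sqrt k\,\psi_1$ and $x'\triangleq\chi_1/\sqrt{V_{\max}}$. By \eqref{eq:planted} and Lemma~\ref{lem:cost}, we have $\En_1(x)\leq2k\delta$ and $\En_1(x')\leq4\beta/V_{\max}\leq2k\delta$. By \eqref{eq:gap}, there are $\alpha,\alpha'\in\C$ with $\|x-\alpha f\|\leq\rho$ and $\|x'-\alpha'f\|\leq\rho$. Let $r_j\triangleq\|f\one_{S_j}\|$. Restricting both inequalities to $S_j$ gives
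\[
\big||\alpha|r_j-1\big|\leq\rho\qquad\text{and}\qquad\Big||\alpha'|r_j-\sqrt{V_j/V_{\max}}\Big|\leq\rho .
\]
Choose $i$ with $V_i=V_{\max}$. The first inequality gives $r_j/r_i\geq(1-\rho)/(1+\rho)$, and the second gives $|\alpha'|r_i\geq1-\rho$. Therefore, for every $j$,
\[
\sqrt{V_j/V_{\max}}\geq|\alpha'|r_j-\rho\geq\frac{(1-\rho)^2}{1+\rho}-\rho\geq1-4\rho\geq\frac12 .\qedhere
\]
\end{proof}

We next record a version of \eqref{eq:gap} in which $\psi_1$ takes the place of $f$.

\begin{lemma}\label{lem:close}
Let $B\geq\cost(\ell,s)$ and $\eta=B/\lambda_2$. It holds for every $y\in\C^V$ that
\[
\dist(y,\C\psi_1)\leq\sqrt{\En_1(y)/\lambda_2}+\|y\|\sqrt\eta .
\]
\end{lemma}

\begin{proof}
Since $f$ and $\psi_1$ are unit vectors, \eqref{eq:gap} and \eqref{eq:planted} give $\dist(f,\C\psi_1)=\dist(\psi_1,\C f)\leq\sqrt\eta$. Let $y'$ be the orthogonal projection of $y$ onto $\C f$. Then $\|y-y'\|\leq\sqrt{\En_1(y)/\lambda_2}$ by \eqref{eq:gap}, and $\dist(y',\C\psi_1)\leq\|y'\|\sqrt\eta\leq\|y\|\sqrt\eta$.
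\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
We truncate $x$ at the profile, and then move it to frequency $1$. Let $\Pi_r$ be the nearest-point projection of $\C$ onto the disc of radius $r$ around $0$. It commutes with rotations, and satisfies
\begin{equation}\label{eq:clip}
|\Pi_r(p)-\Pi_{r'}(p')|\leq|p-p'|+|r-r'| .
\end{equation}
Define $\widetilde x(u)\triangleq\Pi_{s(u)}(x(u))$. Then $\sgn\widetilde x=\sgn x$ and $\|\widetilde x\|\leq1$. Since $\Pi_{s(u)}$ fixes $c\psi_a(u)$, we also have $\|\widetilde x-c\psi_a\|\leq1/2$, and so $\|\widetilde x\|\geq1/2$.

Let $y\triangleq\widetilde x\cdot\chi_{1-a}$. For a forward edge $u\leadsto v$ we have $\chi_{1-a}(u)=\omega^{1-a}\chi_{1-a}(v)$, and \eqref{eq:clip} gives
\[
|y(u)-\omega y(v)|=|\widetilde x(u)-\omega^a\widetilde x(v)|\leq|x(u)-\omega^ax(v)|+|s(u)-s(v)| .
\]
For a stray edge, the truncation gives $|y(u)-\omega y(v)|\leq s(u)+s(v)$. By Minkowski's inequality,
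\[
\sqrt{\En_1(y)}\leq\sqrt{\En_a(x)}+\sqrt{\cost(\ell,s)}\leq(\sqrt3+1)\sqrt B .
\]
By Lemma~\ref{lem:close}, there is $\alpha\in\C$ such that
\[
\|\widetilde x-\alpha\psi_a\|=\|y-\alpha\psi_1\|\leq(\sqrt3+2)\sqrt\eta\leq4\sqrt\eta .
\]
It follows that $|\alpha|\geq1/2-4\sqrt\eta\geq2/5$.

Finally, any $p,p'\in\C$ satisfy $|p'|\cdot|\sgn p-\sgn p'|\leq\big||p'|-|p|\big|+|p-p'|\leq2|p-p'|$. We apply this with $p=\widetilde x(u)$ and $p'=\alpha\psi_a(u)$, and set $c'\triangleq\sgn\alpha$. This yields
\[
\|s\cdot(\sgn x-c'\chi_a)\|\leq\frac2{|\alpha|}\,\|\widetilde x-\alpha\psi_a\|\leq20\sqrt\eta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:odd}]
Take an optimal partition, view its labels as the integers $0,\ldots,k-1$, and let $B\triangleq\cost(\ell,s)\leq2\delta$. The operator $N\triangleq D^{-1}L_1$ is self-adjoint for our inner product, and both $N$ and $2-N$ are positive semidefinite.

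Let $\psi'\triangleq(-1)^\ell\psi_1$. Since $k$ is odd, $\langle\psi_1,\psi'\rangle=1/k$. Moreover, $\langle\psi_1,N\psi_1\rangle\leq B$ and
\[
\langle\psi',(2-N)\psi'\rangle=\sum_{u\leadsto v}w(u,v)|\psi'(u)+\omega\psi'(v)|^2\leq B .
\]
The Cauchy--Schwarz inequality for these two forms gives
\[
2/k=\langle\psi_1,N\psi'\rangle+\langle\psi_1,(2-N)\psi'\rangle\leq2\sqrt{2B},
\]
so that $1/k^2\leq2B$.

Now let $\psi''\triangleq\mathrm{e}^{2\pi\ii\ell/k}\psi_1$, which is a unit vector orthogonal to $\psi_1$. On a forward edge,
\[
|\psi''(u)-\omega\psi''(v)|^2=(s(u)-s(v))^2+s(u)s(v)\,|1-\mathrm{e}^{2\pi\ii/k}|^2 .
\]
As $\sum_{u\leadsto v}w(u,v)s(u)s(v)\leq1/2$, we get $\En_1(\psi'')\leq B+2\pi^2/k^2\leq(1+4\pi^2)B$. Hence
\[
\lambda_2\leq\En_1(\psi_1)+\En_1(\psi'')\leq(4+8\pi^2)\,\delta\leq83\,\delta .\qedhere
\]
\end{proof}

\section{Omitted details from Section~\ref{sec:algorithm}}

\begin{proof}[Proof of Lemma~\ref{lem:phases}]
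By \eqref{eq:planted} we have $\lambda_1\leq B$, and so $\En_1(F)\leq3B$. Lemma~\ref{lem:close} gives $\dist(F,\C\psi_1)\leq(\sqrt3+1)\sqrt\eta$. Since $F$ and $\psi_1$ are unit vectors,
\[
\min_{|c|=1}\|F-c\psi_1\|^2=2-2|\langle F,\psi_1\rangle|\leq2\dist(F,\C\psi_1)^2\leq16\eta .
\]
Taking absolute values entrywise gives $\|g-s\|\leq4\sqrt\eta$.

We prove the second statement by induction on $a$. It is trivial for $a=0$, and for $a=1$ it follows from Theorem~\ref{thm:structure} with $x=F$. Let $a\geq2$ and $c\triangleq c_{\lfloor a/2\rfloor}^2c_{a\bmod2}$. The distance between two products of unit complex numbers is at most the sum of the distances between their factors. Hence the induction hypothesis gives
\[
\|y_a-c\psi_a\|\leq\|g-s\|+3\cdot20\sqrt\eta\leq64\sqrt\eta\leq1/10 .
\]
Since $\xi\leq B\leq2\eta$, the algorithm tries some $\tau\in[50B,100B]$. For this value, \eqref{eq:planted} gives
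\[
Q_\tau(x_\tau)\leq Q_\tau(c\psi_a)+\xi\leq2B+\tau/100 .
\]
Thus $\En_a(x_\tau)\leq3B$ and $\|x_\tau-y_a\|^2\leq1/25+1/100<1/16$. Consequently, the vector $x$ chosen in Step~2 satisfies $\En_a(x)\leq3B$ and $\|x-c\psi_a\|\leq1/4+1/10\leq1/2$. Theorem~\ref{thm:structure} completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:labels}]
\emph{Running time.} For Step~1 we use inverse iteration. We apply $(\mathcal{L}_G+\xi/2)^{-1}$ to a random Gaussian vector $p=O(\log(n/\xi))$ times. With high probability, an inverse-polynomial fraction of the initial squared length lies on the bottom eigenvector. After the iteration, the eigenvectors with $\lambda_i+\xi/2>\frac32(\lambda_1+\xi/2)$ carry at most a $\mathrm{poly}(n)\cdot(2/3)^{2p}\leq\xi/8$ fraction of it. The Rayleigh quotient of $\mathcal{L}_G$ is then at most $\frac32\lambda_1+\xi/2$. The iterated matrix has condition number $O(1/\xi)$. It therefore suffices to apply Lemma~\ref{lem:solver} to $L_1+(\xi/2)D$ with accuracy $(\xi/n)^{O(p)}$, which takes $\widetilde O(m)$ time. Multiplying the result by $D^{-1/2}$ and normalising gives $F$.

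In Step~2, let $K\triangleq L_a+\tau D$ and $b\triangleq\tau Dy_a$. Then $Q_\tau(x)-\min Q_\tau=\|x-K^{-1}b\|_K^2$, and $\|K^{-1}b\|_K^2\leq Q_\tau(0)=\tau\leq1$. So one call to Lemma~\ref{lem:solver} with $\varepsilon=\sqrt\xi$ gives $x_\tau$. Step~3 uses $O(TI)$ frequencies, and each of them depends on $O(I)$ others. The remaining work in Steps~3 and~4 is $\widetilde O(n)$.

\emph{Correctness.} If $\eta>10^{-8}$, both bounds are trivial. Assume that $\eta\leq10^{-8}$. We regard the random bits of the solver as drawn in advance for every frequency. Then all $q$ vectors $z_a$ are defined before the samples of Step~3 are drawn. By a union bound, the conclusion of Lemma~\ref{lem:phases} holds with high probability, and we condition on such an outcome. By the triangle inequality,
\begin{equation}\label{eq:measures}
\big|\sqrt{\mu(X)}-\sqrt{\nu(X)}\big|\leq\|g-s\|\qquad\text{for every }X\subseteq V .
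\end{equation}

We call $u$ \emph{reliable} if $|z_a(u)-c_a\chi_a(u)|>1/8$ for at most $q/16$ frequencies $a$. Let $X$ be the set of unreliable vertices. Then
\[
\frac{\nu(X)}{16\cdot64}\leq\frac1q\sum_{a\in\Z_q}\|s\cdot(z_a-c_a\chi_a)\|^2\leq400\eta .
\]
Hence $\nu(X)\leq640^2\eta$, and \eqref{eq:measures} gives $\mu(X)\leq644^2\eta<1/100$.

Let $u$ and $r$ be reliable, and let $e\triangleq\ell(u)-\ell(r)$. Both $a_t$ and $a_t+2^i$ are uniform on $\Z_q$. So, with probability at least $3/4$, each of the four factors in \eqref{eq:samples} is within $1/8$ of the value obtained by replacing $z_a$ with $c_a\chi_a$. In the product of these four values the constants $c_a$ cancel, leaving $\omega^{2^ie}$. The sample is then within $1/2$ of $\omega^{2^ie}$.

By Hoeffding's inequality and a union bound, with high probability this holds for more than half of the $T$ samples, for all reliable $u,r$ and all $i$ simultaneously. The complex number formed by the two medians is then within $1/\sqrt2$ of $\omega^{2^ie}$. Its argument is off by at most $\pi/4$, so $\vartheta_i$ is within $1/8$ of $2^ie/q$ in $\mathbb{R}/\Z$.

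We claim that $\vartheta'_i$ is within $2^{i-I}/8$ of $2^ie/q$. This is true for $i=I$. If it is true for $i+1$, then one solution of $2\vartheta=\vartheta'_{i+1}$ is within $2^{i-I}/8\leq1/16$ of $2^ie/q$, and thus within $3/16$ of $\vartheta_i$. The other solution is at distance at least $5/16$ from $\vartheta_i$, so the algorithm picks the first one. This proves the claim. In particular, $\vartheta'_0$ is within $1/(8q)$ of $e/q$, and $\ell_r(u)=\ell(u)-\ell(r)$.

It follows that $\Delta(\ell_r,\ell)\leq\mu(X)$ for every reliable $r$. With high probability, more than half of the reference vertices are reliable. Since $\Delta$ satisfies the triangle inequality, the labelling of each reliable reference has median distance at most $2\mu(X)$, and hence so does $\widehat\ell$. Thus $\widehat\ell$ is within $2\mu(X)$ of more than half of the labellings, one of which comes from a reliable reference. Therefore $\Delta(\widehat\ell,\ell)\leq3\mu(X)=O(\eta)$, and \eqref{eq:measures} transfers this bound to $\nu$.
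\end{proof}

The following observation removes $\xi$ from the final bounds. If $\beta=0$, then the restriction of $\chi_1$ to each connected component has zero energy. As $\lambda_2>0$, the graph is then connected, and \eqref{eq:paths} gives $\lambda_2\geq1/(n\cdot\vol(V))$. Hence
\begin{equation}\label{eq:perfect}
\beta=0\quad\Longrightarrow\quad\frac\xi{\lambda_2}\leq\frac{c_0}{n\cdot\vol(V)} .
\end{equation}
The constants in the error bounds of Theorem~\ref{thm:labels} do not depend on $c_0$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Step~5 takes $\widetilde O(n)$ time. Let $\ell$ and $s$ be the labelling and the profile of $\{S_j\}$. By Lemma~\ref{lem:cost}, Theorem~\ref{thm:labels} applies with $B\triangleq\max\{2\delta,\xi\}$. Let $h$ be the shift it provides, and define
\[
Y\triangleq\{u:\widehat\ell(u)\neq\ell(u)+h\},\qquad Z\triangleq V\setminus\bigcup_iA'_i .
\]
Since $h$ is a possible choice for $h'$, we have $\mu(Z)\leq\mu(Y)$. By \eqref{eq:measures}, both $Y$ and $Z$ have measure $O(\eta)$ under both $\mu$ and $\nu$. We define the error of cluster $j$ by
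\[
e_j\triangleq k\cdot\Big(\nu\big(S_j\cap(Y\cup Z)\big)+\|(g-s)\one_{S_j}\|^2+\mu\big(\widehat\ell^{-1}(j+h)\setminus S_j\big)\Big).
\]
The sets $\widehat\ell^{-1}(j+h)\setminus S_j$ are disjoint subsets of $Y$, and so $\sum_je_j=O(k\eta)$.

We call $j$ \emph{regular} if $e_j\leq1/100$. Since $k\nu(S_j)=1$, a regular cluster contains a vertex outside $Y\cup Z$. Hence $j+h=h'+\sigma(j)$ in $\Z_q$ for some $0\leq\sigma(j)<k$. The map $\sigma$ is injective on the regular indices, and we extend it to a permutation.

\emph{A regular cluster.} Let $j$ be regular, $i\triangleq\sigma(j)$ and $s_j\triangleq(kV_j)^{-1/2}$. Consider
\[
K_j\triangleq\{u\in S_j\setminus(Y\cup Z):|g(u)-s_j|\leq s_j/2\}\subseteq A'_i .
\]
By Markov's inequality, $\vol(S_j\setminus K_j)/V_j=k\nu(S_j\setminus K_j)\leq4e_j$. Since $g\geq s_j/2$ on $K_j$, we have $k\mu(K_j)\geq(1-4e_j)/4\geq0.24$. On the other hand,
\[
k\mu(A'_i\setminus K_j)\leq k\mu(A'_i\setminus S_j)+2k\nu(S_j\setminus K_j)+2k\|(g-s)\one_{S_j}\|^2\leq11e_j\leq0.11 .
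\]
So $K_j$ carries more than half of $\mu(A'_i)$, and the median $g_i$ lies in $[s_j/2,3s_j/2]$.

Suppose that $i\neq0$. Then $K_j\subseteq A_i$, and $g\geq s_j/8$ on $A_i$. The latter gives $\vol(A_i\setminus S_j)\leq64\mu(A'_i\setminus S_j)/s_j^2\leq64e_jV_j$. Therefore
\begin{equation}\label{eq:regular}
\vol(A_{\sigma(j)}\triangle S_j)\leq68e_jV_j\qquad\text{if $j$ is regular and }\sigma(j)\neq0 .
\end{equation}

\emph{Summing over the clusters.} Let $\Sigma$ be the sum in the statement of the theorem. An irregular index contributes at most $1<100e_j$ to it, and the index $\sigma^{-1}(0)$ contributes at most $1$. By \eqref{eq:regular}, we have $\Sigma\leq1+O(k\eta)$.

Choose an absolute constant $c_1>0$ such that $k\eta\leq c_1$ implies both $\sum_je_j\leq1/100$ and $\lambda_2\geq128k\delta$. If $k\eta>c_1$, then $\Sigma=O(k\eta)$ follows at once. If $k\eta\leq c_1$, then all indices are regular. In this case $\{h,\ldots,h+k-1\}=\{h',\ldots,h'+k-1\}$ in $\Z_q$. Since $k<q$, we get $h=h'$, and $\sigma$ is the identity. Moreover, $A_0\triangle S_0\subseteq\bigcup_{j\geq1}(A_j\triangle S_j)$, and $V_j\leq4V_0$ by Lemma~\ref{lem:balance}. By \eqref{eq:regular}, the index $0$ contributes at most $272\sum_je_j$. Thus $\Sigma=O(k\eta)$ in both cases.

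If $2\delta\geq\xi$, then $\eta=2/\gamma_k(G)$, and the theorem follows for a sufficiently large $C$. If $2\delta<\xi$, then Lemma~\ref{lem:cost} gives $\beta<1$, so $\beta=0$. By \eqref{eq:perfect}, $k\eta\leq c_0/\vol(V)$. For small enough $c_0$, this implies that $\sigma$ is the identity and $\Sigma<1/\vol(V)$. Every non-zero term of $\Sigma$ is at least $1/\vol(V)$, and so $\Sigma=0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cycle}]
We apply Theorem~\ref{thm:labels} with the constant profile, for which $\nu(X)=\vol(X)/\vol(V)$. If $\beta\geq1$, we take $B=4\beta/\vol(V)\geq\xi$. If $\beta=0$, we take $B=\xi$. By \eqref{eq:perfect}, the misclassified volume is then less than $1$, and hence zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flow}]
\emph{Running time.} We use the standard duality between $H$ and minimum-cost circulations. With polynomially bounded integer capacities and costs, an exact minimum-cost flow can be found in $m^{1+o(1)}$ time with high probability~\cite{CKL22}. We use this to find a circulation $(\varphi_e)$ with $|\varphi_e|\leq w(e)$ that minimises $\sum_e\varphi_e$. Its residual graph has no negative cycle, so shortest-path distances from an added source can be computed in $\widetilde O(m)$ time~\cite{BNW22}. Let $x\in\Z^V$ be the negatives of these distances.

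For $e=(u,v)$, the number $x(u)-x(v)-1$ is non-positive if $\varphi_e<w(e)$, and non-negative if $\varphi_e>-w(e)$. Hence
\[
H(x)=\sum_{e=(u,v)}\varphi_e\cdot\big(x(u)-x(v)-1\big).
\]
Since $\varphi$ is a circulation, the right-hand side does not change when $x$ is replaced by any $x'$, and it is then at most $H(x')$. So $x$ minimises $H$.

\emph{The mistakes lie in two contested sets.} View $\ell$ as integer-valued, and let $y\triangleq x-\ell$. For $t\in\Z$, let $U_t\triangleq\{u:y(u)>t\}$, and compare $H(x-\one_{U_t})$ with $H(x)$. The terms of edges not crossing $U_t$ are unchanged. A forward edge has the term $w(u,v)|y(u)-y(v)|$, which decreases by exactly $w(u,v)$ if the edge crosses $U_t$. The term of a stray crossing edge increases by at most its weight. By the minimality of $x$, the set $U_t$ is contested, and so is its complement.

Let $h\in\Z$ be a degree-weighted median of $y$. The sets $\{y>h\}$ and $\{y<h\}$ are contested, and each has volume at most $\vol(V)/2$. So $x=\ell+h$ outside a set of volume at most $2\kappa$. Outside this set, the output agrees with $\{S_j\}$ up to a cyclic renumbering by $h-h'$.

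The choice $h'=h$ covers a volume of at least $\vol(V)-2\kappa$. Any other choice omits the value $h$ or the value $h+k-1$, and covers at most $\vol(V)-V_{\min}+2\kappa$. Hence $h'=h$ if $4\kappa<V_{\min}$.

\emph{Bounding $\kappa$.} Let $U$ be a non-empty contested set with $\vol(U)\leq\vol(V)/2$, and let $\beta'\leq\beta$ be the weight of the stray edges crossing it. The total weight crossing $U$ is at most $2\beta'$, and so $\vol(U)\leq2\beta/\phi$.

For the spectral bound, consider $z=\chi_1\cdot(\alpha\one_U+\alpha'\one_{V\setminus U})$ with $|\alpha|^2+|\alpha'|^2=1$. A crossing edge contributes at most twice its weight to $\En_1(z)$. Any other stray edge contributes at most four times its weight, and the remaining edges contribute nothing. Thus $\En_1(z)\leq4\beta'+4(\beta-\beta')=4\beta$, while $\|z\|^2\geq\vol(U)$. The multiples of these vectors form a two-dimensional space, so $\lambda_2\leq4\beta/\vol(U)$ by the Courant--Fischer theorem. This proves the first statement.

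For the second statement, Lemmas~\ref{lem:cost} and~\ref{lem:balance} give $\beta\leq2k\delta V_{\min}$. Hence
\[
2\kappa\leq\frac{8\beta}{\lambda_2}\leq\frac{16k}{\gamma_k(G)}\cdot V_{\min}\leq\frac{V_{\min}}8 .
\]
So no renumbering is needed, and every $A_j\triangle S_j$ consists of misclassified vertices.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $t\triangleq k/(132\Gamma)$. By choosing $C'$ large, we may assume that $t$ is below any fixed absolute constant. Let $\zeta>0$ be rational and sufficiently small in terms of $k$ and $t$. In this proof the $O(\cdot)$ notation refers to $\zeta\to0$. We use rational weights, since scaling them to integers changes none of the ratios involved.

\emph{The digraph.} The vertices are $v_0,\ldots,v_{k-1}$ and $u_0,\ldots,u_3$, and the edges are as follows:
\begin{itemize}
\item $v_j\leadsto v_{j-1}$ for $1\leq j<k$, of weight $1-t$ for $j\in\{1,3\}$, weight $1$ for all other odd $j$, and weight $k^2\zeta/t$ for even $j$;
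\item $u_3\leadsto u_2$ and $u_1\leadsto u_0$, of weight $t$;
\item $u_2\leadsto u_1$ and $u_0\leadsto u_3$, of weight $4\zeta$;
\item $v_2\leadsto u_1$ and $v_2\leadsto u_3$, of weight $\zeta$.
\end{itemize}
The map $\iota$ that fixes every $v_j$ and sends $u_i$ to $u_{(i+2)\bmod4}$ is an automorphism.

\emph{The gap.} Consider the partition that places $v_j$, and $u_j$ if $j\leq3$, in cluster $j$. Since $k$ is even, every cluster has volume $1+O(\zeta)$. The stray edges are $u_0\leadsto u_3$ and $v_2\leadsto u_3$, with total weight $5\zeta$. By \eqref{eq:identity}, this partition has $k\delta=10\zeta+O(\zeta^2)$. Hence every optimal partition has $k\delta\leq11\zeta$.

We apply \eqref{eq:paths} with $r=v_2$. The vertices $v_j$ have total volume at most $2k$, and we can take $R(v_j)=k\cdot t/(k^2\zeta)$. The vertices $u_i$ have total volume at most $5t$, and we can take $R(u_i)=2/\zeta$. This gives $\lambda_2\geq\zeta/(12t)$, and therefore $\gamma_k(G)\geq k/(132t)=\Gamma$.

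\emph{Two optimal partitions.} Let $\{S_j\}$ be optimal. Its clusters have average volume $1+O(\zeta)$, and Lemma~\ref{lem:balance} applies with $\rho\leq\sqrt{264t}$. As $t$ is small, all the volumes lie in $[0.9,1.1]$.

Suppose that $u_1$ and $u_3$ belong to the same cluster. Then each of the paths $u_3\leadsto u_2\leadsto u_1$ and $u_1\leadsto u_0\leadsto u_3$ contains a stray edge, and so $\beta\geq8\zeta$. Lemma~\ref{lem:cost} gives $k\delta\geq16\zeta/1.1>11\zeta$, a contradiction. So the cluster $S_j$ that contains $u_1$ does not contain $u_3$.

The sets $S'_i\triangleq\iota(S_i)$ form another optimal partition. The set $S_j\triangle S'_j$ contains $u_1$ and $u_3$, and has volume at least $2t$. For $i\neq j$, the set $S_j\triangle S'_i$ contains $S_j\setminus\{u_0,\ldots,u_3\}$, and has volume at least $0.9-5t\geq2t$.

Now suppose that $\{A_i\}$ approximates both partitions with relative error at most $\varepsilon$, possibly under different permutations. The set matched to $S_j$ is also matched to some $S'_i$. Hence $2t\leq\vol(S_j\triangle S'_i)\leq2.2\,\varepsilon$, which gives $\varepsilon\geq t/1.1\geq k/(150\,\Gamma)$.
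\end{proof}

\end{document}
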